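# Re-routing game with random origins and destinations: Exact solution and a sharp herding transition on random regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drivers who all avoid yesterday's congestion may create tomorrow's. Cavity treatments of this re-routing game either neglect correlations between drivers or take time exponential in their number. We solve the repeated game rigorously on large random $k$-regular networks with $N$ nodes, for $M\gg N/\ln N$ vehicles with independent uniform origins and destinations. We assume that link travel times are bounded, and that their average stays below twice a common free-flow time. The traffic of the greedy drivers is then given by the leading eigenvector of a weighted non-backtracking matrix. This holds for all such travel times at once, however they depend on earlier rounds. Beyond the factor two, traffic can condense on a vanishing fraction of the links. For identical links we find an explicit critical fraction $f_c$ of greedy drivers, in the limit of large $N$ followed by a small error $\delta$ in the recommendations. Above $f_c$ the error grows into a macroscopic herd in $O(\ln(1/\delta))$ rounds. At or below $f_c$ no herd forms on this time scale. For $k=3$ and a truncated quadratic cost, $f_c\approx0.220$, whereas treating the links as independent predicts no transition.

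## I. INTRODUCTION

Route guidance can relieve congestion without any new roads being built. Its weakness is that drivers who receive the same information may move to the same quiet roads and overload them [1]. A planner therefore needs to know how many drivers can react at once before a good allocation of routes is destroyed.

Po, Yeung and Saad [2] formulated this question as a re-routing game on a random regular graph with a common destination. Routes are recommended to all vehicles, and a fraction of them then switch simultaneously to their best responses. Po and Yeung [3] traced the errors of the mean-field theory of [2] to correlated switching. They captured this herd effect with an exhaustive cavity method, whose complexity is $O(3^{2M})$ for $M$ vehicles, and applied it with $M=8$. This left open how to treat the herd effect in a large system, and whether it sets in at a sharp threshold.

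Two other lines of work are close. In day-to-day traffic assignment with a smooth rule of route choice, stability is decided by the eigenvalues of a Jacobian [4], whereas exact best responses to outdated information can oscillate however slowly drivers switch [5]. In probability theory, shortest paths on sparse random graphs are well understood when the link lengths are independent [6]. Aldous and Bhamidi [7] determined the resulting link flows on the complete graph, and gave heuristic predictions for other locally tree-like networks. In the game, however, the lengths are produced by the drivers and depend on the network and on every earlier round. We know of no earlier flow formula that allows such dependence.

In this paper we solve the game on random regular graphs when each vehicle has its own random destination, as in [8]. We require bounded travel times whose average is below twice the free-flow time. Theorem 1 determines the shortest-path distances and flows for *all* such travel times simultaneously. Theorem 2 deduces a closed equation for the repeated game, whose size does not depend on $M$. For identical links, Theorem 3 locates a sharp transition in the time needed for a herd to form. Theorem 4 shows that a small enough positive fraction of greedy drivers keeps the traffic balanced for a very long time.

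Several tools are borrowed. These are the volume entropy of a metric graph and its maximal-entropy walk [9], the symmetric form of the weighted non-backtracking matrix [10], the use of concavity to extract statistics of shortest paths [11], and Grenier's passage from linear to nonlinear instability [12]. Related entropy formulas describe mixing times on random lifts [13], and Ref. [14] derives mixing results for unweighted walks from a deterministic expansion property.

Section II sets up the game, and Sec. III solves it. Section IV establishes the transition and its effect on the social cost. Section V summarizes the results and their limits.

## II. MODEL

Fix $k\ge3$ and put $q=k-1$. The network is a uniformly random simple $k$-regular graph with $N$ nodes, link set $E$ and adjacency matrix $A$. We write $\mathcal N_i$ for the neighbors of node $i$. The vehicles $\nu=1,\dots,M$ have independent uniform origins and destinations. We assume $M\ln N/N\to\infty$, which includes every fixed density $\alpha=M/N$.

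If $I_e$ vehicles use link $e$, its *load* is
$$x_e=I_e/\rho,\qquad \rho=M\log_qN/|E|\to\infty .$$
Its travel time is $\ell_e(x_e)$. The functions $\ell_e$ are nondecreasing, have a common Lipschitz constant, and take values in a fixed interval $[1,b]$. Thus the unit of time is a common lower bound, which we call the free-flow time, and $b$ may be arbitrarily large.

We write $\langle\cdot\rangle$ for an average over links or nodes, and $\|y\|_p=\langle|y|^p\rangle^{1/p}$. The social cost is $\mathcal H=\langle x\,\ell(x)\rangle$. The cost $\sum_eI_e^\gamma$ of [2,3] corresponds to $\ell(x)\propto x^{\gamma-1}$. We cover its truncation
$$\ell(x)=\min\{b,\max\{1,w_0x^{\gamma-1}\}\},\qquad \gamma>1,\quad 1<w_0<2,\quad b>\gamma w_0. \tag{1}$$

In round $0$ the vehicles follow recommended routes, each with $O(\ln N)$ links. In every later round, each vehicle is independently *greedy* with a fixed probability $f\in(0,1]$. The other vehicles keep their routes. The greedy ones simultaneously choose routes $P$ that minimize
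$$\sum_{e\in P}\ell_e\big((I_e^{\setminus\nu}+1)/\rho\big), \tag{2}$$
where $I^{\setminus\nu}$ is the traffic of the other vehicles in the previous round. Ties are broken arbitrarily. The loads and travel times in round $t$ are $x^t$ and $w^t_e=\ell_e(x_e^t)$.

For a fixed $\vartheta<2$, the *admissible* weights are
$$\mathcal W=\{w\in[1,b]^E:\ \langle w\rangle\le\vartheta\}.$$
The shortest-path distance for weights $w$ is $d_w$. Positive constants $c,C$ may change between lines, but never depend on $N$ or on $w\in\mathcal W$. An error $o(1)$ tends to zero in probability as $N\to\infty$.

We use three standard properties of the network, which hold with high probability.

- **(G1)** All eigenvalues of $A$ other than $k$ have modulus at most $2\sqrt q+o(1)$ [15].
- **(G2)** For each $\eta>0$ there is $\tau>0$ such that every set $U$ of at most $\tau N$ nodes spans at most $(1+\eta)|U|$ links [16].
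- **(G3)** For each fixed radius, all but $o(N)$ balls are trees. Consequently the spectral distribution of $A$ tends to the Kesten–McKay law, whose support is $[-2\sqrt q,2\sqrt q]$ [17].

By (G1) the network is an expander of diameter $O(\ln N)$. Moreover, a $1$-Lipschitz function on the network, or on its Cartesian square, differs from its median by more than $u$ on a fraction at most $Ce^{-cu}$ of the points [18].

### A. Measurement of herd effect

Let $\Delta\sigma^\nu_e\in\{0,\pm1\}$ record whether vehicle $\nu$ joins or leaves link $e$. Then $(x_e^{t+1}-x_e^t)^2=\rho^{-2}\sum_{\nu,\nu'}\Delta\sigma_e^\nu\Delta\sigma_e^{\nu'}$. The re-routing correlations studied in [3] therefore appear as macroscopic movements of the load.

We measure loads with
$$\|y\|_*=\langle\min(y^2,|y|)\rangle^{1/2}.$$
This quantity obeys the triangle inequality, and
$$\|y\|_*\le\|y\|_2,\qquad \|y^2\|_*\le\|y\|_2,\qquad \|y\|_*^2\le\|y\|_1\le\|y\|_*+\|y\|_*^2 .$$
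For identical links, the *imbalance* is $D_t=\|x^t-1\|_*$. The *herding time* $T_\theta$ is the first round in which $D_t\ge\theta$.

## III. ANALYTICAL SOLUTION

Given weights $w$ and $s>0$, put $z_e=e^{-sw_e}$. Consider the cavity recursion on directed links
$$r_{i\to j}=\sum_{l\in\mathcal N_j\setminus i}z_{jl}\,r_{j\to l}. \tag{3}$$
Its matrix is irreducible, and its spectral radius decreases strictly with $s$. Hence (3) has a positive solution for exactly one value $s=h(w)$, the volume entropy. This solution is unique up to scale. Define
$$\psi_j=\sum_{l\in\mathcal N_j}z_{jl}r_{j\to l},\qquad g_{ij}=z_{ij}r_{i\to j}r_{j\to i}, \tag{4}$$
$$\Phi(w)=\frac{\ln q}{h(w)},\qquad B_e(w)=\Phi(w)\frac{g_e}{\langle gw\rangle}. \tag{5}$$
We normalize $\langle\psi\rangle=1$. The function $\Phi$ is increasing and homogeneous of degree one. We have $\Phi(1)=1$, $B(1)=1$ and $\langle wB\rangle=\Phi$.

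**Theorem 1.** *With high probability the following hold simultaneously for all $w\in\mathcal W$, with uniform errors.*

*(a) For each $\varepsilon>0$, all but $N^{2-c(\varepsilon)}$ pairs of nodes satisfy*
$$|d_w(i,j)-\Phi(w)\log_qN|\le\varepsilon\ln N,$$
*where $c(\varepsilon)>0$.*

*(b) Let $\mathcal A$ be any set of vehicles, and give each of them a route whose $w$-length is at most $1+o(1)$ times the shortest. Their load $x^{\mathcal A}$ satisfies*
$$\Big\|x^{\mathcal A}-\frac{|\mathcal A|}{M}B(w)\Big\|_1=o(1).$$

**Theorem 2.** *With high probability, uniformly over all rounds $t\le e^{\sqrt M}$ in which $\langle w^t\rangle\le\vartheta$,*
$$\big\|x^{t+1}-(1-f)x^t-fB(w^t)\big\|_1=o(1). \tag{6}$$
*If $b<2$, we may take $\vartheta=b$, and the condition holds in every round.*

### A. Delocalization of the cavity fields

A uniform non-backtracking walk uses every link equally often on average. Jensen's inequality therefore bounds the spectral radius in (3) from below by $qe^{-s\langle w\rangle}$. Hence $1\le\Phi(w)\le\langle w\rangle$. For $w\in\mathcal W$ and $h\le s\le h+1$ it follows that
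$$c\le z_e\le z_0:=q^{-1/\vartheta}<q^{-1/2}. \tag{7}$$
This is where the factor two enters.

Define a symmetric matrix $Q_s$ on the nodes by
$$\varphi^{\mathsf T}Q_s\varphi=\sum_i\varphi_i^2+\sum_{(ij)}\frac{z_{ij}^2(\varphi_i^2+\varphi_j^2)-2z_{ij}\varphi_i\varphi_j}{1-z_{ij}^2}.$$
Equations (3) and (4) give
$$r_{i\to j}=\frac{\psi_j-z_{ij}\psi_i}{1-z_{ij}^2},\qquad Q_h\psi=0. \tag{8}$$

For $s>h$, add a source $v_j\ge0$ to the expressions for $r_{i\to j}$ and $\psi_j$, and solve by iteration. The first identity in (8) still holds, and now $Q_s\psi=v$. Consequently
$$(Q_s^{-1})_{ij}=\sum_{P:\,i\to j}e^{-sw(P)}, \tag{9}$$
where $P$ runs over non-backtracking walks.

By Perron–Frobenius theory, the lowest eigenvalue $\lambda_1(s)$ of $Q_s$ is simple. It vanishes at $s=h$ and is positive for $s>h$. Its positive eigenvector $\psi$ satisfies
$$\psi_j\ge z_{ij}\psi_i \tag{10}$$
on every link. For $s>h$ this follows by taking the source $v=\lambda_1\psi$.

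Define $r$ and $g$ from this eigenvector through (8) and (4). Differentiating the quadratic form gives
$$d\lambda_1=2\sum_eg_e\,d(sw_e)\Big/\sum_i\psi_i^2. \tag{11}$$
On the surface $\lambda_1=0$, this says that $d\Phi=\langle B\,dw\rangle$.

**Lemma 1.** *Uniformly over $w\in\mathcal W$:*

*(i) $\langle g\rangle\ge c$, and $\lambda_1(h+\varepsilon)\ge c\varepsilon$ for $0<\varepsilon\le1$.*

*(ii) $\|\psi\|_2\le C$. For a constant $u_0\ge1$, the tail $V(u)=\langle(\psi-u)_+^2\rangle$ satisfies $V(u)\le V(u_0)(u_0/u)^c$ for all $u\ge u_0$.*

*(iii) The second eigenvalue of $Q_h$ is at least $c$.*

*Proof.* Take $\varphi\ge0$ with $\sum_i\varphi_i^2=1$. Let $\varphi_e^-\le\varphi_e^+$ be its values at the two ends of $e$, and put
$$a^2=\sum_e(\varphi_e^-)^2,\qquad Y^2=\sum_e(\varphi_e^--z_e\varphi_e^+)^2.$$
Completing the square on each link, and using the triangle inequality, gives
$$\varphi^{\mathsf T}Q_s\varphi\ge1-a^2+Y^2,\qquad Y\ge a-z_0\sqrt{k-a^2}. \tag{12}$$
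The last expression increases with $a$, and is positive at $a=1$ by (7). So there are $\eta_0,c_0>0$ such that $a^2\ge1-\eta_0$ implies $Y\ge c_0$.

Fix $\tau$ from (G2) with $\eta=c_0^2/2$. If $\varphi$ is supported on at most $\tau N$ nodes, applying (G2) to the level sets of $\varphi^2$ gives $a^2\le1+\eta$. Whether or not $a^2\ge1-\eta_0$, Eq. (12) then yields
$$\varphi^{\mathsf T}Q_s\varphi\ge c\sum_i\varphi_i^2\qquad\text{for }\varphi\ge0,\ |\operatorname{supp}\varphi|\le\tau N. \tag{13}$$

(i) If $\lambda_1(s)\le\eta_0$, then (12) forces $Y\ge c_0$ for the unit eigenvector. By (8) and (10), $g_e\ge z_e(\psi_e^--z_e\psi_e^+)^2$. Hence $\sum_eg_e\ge c\sum_i\psi_i^2$. By (11), $\lambda_1$ is increasing, and has slope at least $c$ until it reaches $\eta_0$. Both claims follow.

(ii) For $u\ge\tau^{-1/2}\|\psi\|_2$, the vector $\varphi=(\psi-u)_+$ satisfies the support condition in (13). Since $Q_h\psi=0$,
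$$c\sum_i\varphi_i^2\le\varphi^{\mathsf T}Q_h\varphi=-\varphi^{\mathsf T}Q_h\min(\psi,u)\le Cu\sum_i\varphi_i.$$
This is the inequality $V(u)\le-CuV'(u)$, which integrates to a power law. In particular, $\psi^2/\langle\psi^2\rangle$ is uniformly integrable. Therefore $\|\psi\|_2\le C\langle\psi\rangle=C$, and we may take $u_0$ to be a constant.

(iii) For any $\phi$,
$$(\psi\phi)^{\mathsf T}Q_h(\psi\phi)=\sum_{(ij)}\frac{z_{ij}\psi_i\psi_j}{1-z_{ij}^2}(\phi_i-\phi_j)^2.$$
This is the Dirichlet form of a reversible chain with measure $\psi^2$. Its jump rates are bounded, by (10). By Cheeger's inequality [19], it suffices to show
$$\sum_{(ij)\in\partial U}\psi_i\psi_j\ge c\sum_{i\in U}\psi_i^2$$
for each set $U$ carrying at most half of this measure.

If $|U|\le\tau N$, apply (13) to $\psi1_U$. Otherwise, both $U$ and its complement contain at least $cN$ nodes, the latter by (ii). Expansion then gives $|\partial U|\ge cN$. By (ii), $\psi\ge1/2$ on a positive fraction of the nodes, and by (10), $\ln\psi$ is Lipschitz. Concentration shows that the fraction of nodes with $\psi<\varepsilon$ tends uniformly to zero with $\varepsilon$. So $\psi_i\psi_j\ge c$ on at least half of $\partial U$, as required. ∎

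We record three consequences. First, $r_{i\to j}\le\psi_j$ gives $B_{ij}\le C\psi_i\psi_j$, so $B$ is uniformly integrable. Second, $d\Phi=\langle B\,dw\rangle$ then shows that $\Phi$ is uniformly continuous in $\|\cdot\|_1$. Third, for $|y_e|\le1$ and small $\varepsilon$,
$$|\Phi(w+\varepsilon y)-\Phi(w)-\varepsilon\langle yB(w)\rangle|\le C\varepsilon^2. \tag{14}$$
Indeed, the gap in (iii) bounds the second derivatives of $\lambda_1$ in $(s,\varepsilon)$, and (i) bounds $\partial_s\lambda_1$ from below. The implicit function theorem gives (14). Here and below, we divide $w+\varepsilon y$ by $1-|\varepsilon|$ to make it admissible for slightly larger $b$ and $\vartheta<2$.

### B. The travel time after path switching

*Proof of Theorem 1(a).* Let $\bar d$ be the median of $d_w$ over pairs of nodes. By concentration on the Cartesian square, it is enough to show that $\bar d=(1+o(1))\ln N/h$.

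For the lower bound, take $s=h+1/\ln N$. Equation (9) and Lemma 1(i) give
$$\sum_{i,j}e^{-sd_w(i,j)}\le 1^{\mathsf T}Q_s^{-1}1\le CN\ln N.$$
Hence $h\bar d\ge\ln N-O(\ln\ln N)$.

For the upper bound, put $R=\bar d-\sqrt{\ln N}$ and $n=\lceil R\rceil$. Both are of order $\ln N$. We run a suitable walk for a distance $R$, and show that its endpoints nearly determine it.

*The walk.* Consider the Markov chain on directed links with transitions
$$\Pr\big[(i\to j)\mapsto(j\to l)\big]=z_{jl}r_{j\to l}/r_{i\to j},\qquad l\ne i.$$
By (3), its stationary law is $\pi(i\to j)=g_{ij}/Z$, where $Z=2\sum_eg_e\ge cN$. Start from this law, and call the initial node $o$. Stop as soon as the total $w$-length reaches $R$, which takes at most $n$ steps. The transition probabilities telescope, so any particular stopped walk from $o$ to $j$ has probability at most
$$e^{-hR}\psi_o\psi_j/Z. \tag{15}$$

The walk stays in the $d_w$-ball $U_o$ of radius $R+b$ around $o$. Fix $\eta>0$, with $\tau$ as in (G2). By concentration, $|U_o|\le\tau N$ for all but $o(N)$ nodes $o$. The law of $o$ is at most $C\psi_o^2/N$, so Lemma 1(ii) shows that this holds for the initial node with probability $1-o(1)$. We now consider such a node.

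*A matching.* By (G2), every set $F$ of links in $U_o$ touches at least $|F|/(1+\eta)$ nodes. The fractional form of Hall's theorem gives a fractional matching between links and their end nodes, in which every link has mass $1/(1+\eta)$. This is a convex combination of matchings. Weight each link by its expected number of traversals, given $o$. Some matching then covers at least a fraction $1/(1+\eta)$ of the total weight. Fix such a matching for each $o$.

Call a step $i\to j$ *down* if its link is matched to $j$, *up* if it is matched to $i$, and *free* otherwise. The expected number of free steps is at most $\eta n$.

*Most steps are down.* A down step cannot be followed by an up step, because the walk does not backtrack. So each maximal run of up steps either starts the walk or follows a free step. For a fixed $L$, the last $L$ steps of all these runs contribute at most $L(\eta n+1)$ steps in expectation.

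Every other up step is followed by $L$ further up steps, and these are determined by $o$ and the current directed link $e$. Write $\bar e$ for the reverse of $e$, and let $e'$ range over the $q^L$ endings of $L$-step continuations of $e$. By stationarity and the Markov property, the probability of following the prescribed continuation at a given time is at most
$$\frac{z_0^L}{Z}\sum_e r_{\bar e}\max_{e'}r_{e'}\le\frac{z_0^Lq^{L/2}}{Z}\sum_er_e^2\le C(z_0\sqrt q)^L.$$
We used Cauchy–Schwarz and Lemma 1(ii). The bound decays exponentially by (7).

Given $\varepsilon>0$, choose $L$ large and then $\eta$ small. By Markov's inequality, with probability at least $1/2$ the ball $U_o$ is small and at most $\varepsilon n$ steps are not down. Call such a walk *good*.

*Counting.* A down step is determined by $o$ and by the node at which the step ends. We can therefore reconstruct a good walk backwards from its two endpoints, its number of steps, and the positions and directions of the steps that are not down. For given endpoints there are at most
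$$n\sum_{m\le\varepsilon n}\binom nmk^m\le N^{\chi(\varepsilon)+o(1)}$$
good walks, where $\chi(\varepsilon)\to0$ as $\varepsilon\to0$. Summing (15) gives
$$\tfrac12\le N^{\chi(\varepsilon)+o(1)}e^{-hR}\Big(\sum_i\psi_i\Big)^2\Big/Z\le CN^{1+\chi(\varepsilon)+o(1)}e^{-hR}.$$
Since $\varepsilon$ is arbitrary, $hR\le(1+o(1))\ln N$. ∎

### C. The traffic after path switching

*Proof of Theorem 1(b).* We first transfer part (a) from all pairs of nodes to the $M$ actual trips.

Round the weights down to the grid $1+\varepsilon\mathbb Z$. This preserves $\mathcal W$, and changes $d_w$ and $\Phi$ by a factor at most $1+\varepsilon$. There are $e^{O(N)}$ rounded weight vectors. For each one, the probability that $\varepsilon M$ trips are exceptional in (a) is at most $2^MN^{-c(\varepsilon)\varepsilon M}$. A union bound applies because $M\ln N\gg N$. Thus, for all admissible $w$ at once, all but $o(M)$ trips have distance $(\Phi(w)+o(1))\log_qN$.

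Put $a=|\mathcal A|/M$. For any weights $w'$, the average $\langle w'x^{\mathcal A}\rangle$ is the total $w'$-length of the routes in $\mathcal A$, divided by $M\log_qN$. All distances are $O(\ln N)$, so the exceptional trips contribute $o(1)$. Hence
$$\langle wx^{\mathcal A}\rangle=a\Phi(w)+o(1),\qquad\langle w'x^{\mathcal A}\rangle\ge a\Phi(w')-o(1)$$
for every admissible $w'$.

Choose $w'=w-\varepsilon y$ with $y=\operatorname{sign}(x^{\mathcal A}-aB(w))$. This choice is allowed because the estimates are uniform in the weights. Subtracting and using (14),
$$\varepsilon\|x^{\mathcal A}-aB(w)\|_1\le C\varepsilon^2+o(1).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 2.* The link costs in (2) differ from $w^t$ by $O(1/\rho)$. Theorem 1(b) therefore applies to the greedy vehicles in every admissible round. No independence between $w^t$ and the trips is needed.

All routes have $O(\ln N)$ links, so $\langle x^t\rangle\le C$. Given the past, the number of non-greedy vehicles on $e$ is binomial with parameters $I_e$ and $1-f$. Their load differs from $(1-f)x^t$ by $O(\rho^{-1/2})$ in expected $\|\cdot\|_1$ norm. One vehicle changes this norm by $O(1/M)$. By the bounded differences inequality, an excess of $M^{-1/8}$ has probability at most $e^{-cM^{3/4}}$. The greedy fraction concentrates around $f$ in the same way. A union bound over the rounds proves (6). ∎

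Equation (14) and the uniform continuity of $\Phi$ imply that $B$ is uniformly continuous in $\|\cdot\|_1$. Iterating (6) without its error thus predicts any fixed number of admissible rounds.

*The factor two is the threshold for condensation.* For $\vartheta<2$, uniform integrability of $B$ shows that any $o(N)$ links carry a vanishing share of the traffic. Now let $\vartheta=b>2$. Give weight $1$ to the links within $u\log_qN$ steps of a typical node, where $u<1$, and weight $b$ to the others.

By Theorem 1(a) for constant weights, a typical trip through that node has length at most $[2u+2b(1-u)+o(1)]\log_qN$. The coefficient is smaller than $b$ when $u$ is close to $1$. Every route for a typical trip has at least $(1-o(1))\log_qN$ links. Its shortest route must therefore use at least $c\ln N$ of the fast links. A positive share of the traffic then lies on $O(N^u)$ links.

## IV. RESULTS

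From now on all links have the same function $\ell$. We assume that it is infinitely differentiable near $1$, with $\ell'(1)>0$ and $w_0=\ell(1)<2$. We fix $\vartheta\in(w_0,2)$ and put
$$\beta=\frac{\ell'(1)}{\ell(1)}\ln q .$$
For the cost (1), $\beta=(\gamma-1)\ln q$.

By Theorem 1, shortest routes give the balanced load $x=1+o(1)$. To test its stability, we let the planner use a slightly inaccurate map. The recommended routes are the shortest ones for lengths $1+\delta\xi_e$, where the $\xi_e$ are independent uniform signs.

Let $S$ be the unsigned node–link incidence matrix, so that $SS^{\mathsf T}=k+A$. Define
$$K=2(k-2)(2k-S^{\mathsf T}S)^{-1}$$
on link fields of mean zero, and set $K1=0$. By (G3), the spectral distribution of $K$ has a limit $\mu$. It consists of an atom of mass $1-2/k$ at $(k-2)/k$, together with $2/k$ times the image of the Kesten–McKay law under $\omega\mapsto2(k-2)/(k-\omega)$. The top of its support is
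$$\kappa_+=2\,\frac{\sqrt q+1}{\sqrt q-1}.$$
By (G1), the spectrum of $K$ lies in $[0,\kappa_++o(1)]$. Finally, put
$$\boxed{\,f_c=\frac{2}{1+\beta\kappa_+}\,},\qquad\lambda=f(1+\beta\kappa_+)-1. \tag{16}$$

**Theorem 3.** *Take limits in probability, first $N\to\infty$ and then $\delta\to0$.*

*(a) For every fixed $t$, $D_t/\delta\to a_t$, where*
$$a_t^2=(\ln q)^2\int\kappa^2(1-f-f\beta\kappa)^{2t}\,d\mu(\kappa). \tag{17}$$
*In particular, $a_t$ decays exponentially if $f<f_c$, and $a_t=\lambda^{t+o(t)}$ with $\lambda>1$ if $f>f_c$.*

*(b) For every sufficiently small fixed $\theta>0$,*
$$\frac{T_\theta}{\ln(1/\delta)}\longrightarrow\begin{cases}1/\ln\lambda,&f>f_c,\\ \infty,&f\le f_c.\end{cases}$$

**Theorem 4.** *There are $f_0,c>0$, depending only on $k$ and $\ell$, with the following property. Let $0<f\le f_0$. Take any recommendation with $\|x^0-1\|_1\le c$, or any recommendation at all if $b<2$. Then, with high probability, uniformly for $t\le e^{\sqrt M}$,*
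$$D_t^2\le C(1-f/2)^t+o(1).$$

On the infinite tree, the counterpart of $K$ has entries $q^{-\operatorname{dist}(e,e')}$. This is the probability that a uniform non-backtracking route through $e$ also uses $e'$. A mean-field treatment in which each link responds only to its own cost replaces $K$ by the identity. Table I shows the size of the resulting error.

| $k$ | $\gamma$ | $f_c$ | $f_c$ (independent links) | $f_s^*$ | $f_s^*$ (independent links) |
|---|---|---|---|---|---|
| 3 | 2 | 0.220 | none | 0.224 | none |
| 4 | 2 | 0.217 | 0.953 | 0.225 | 0.910 |
| 3 | 3 | 0.117 | 0.838 | 0.106 | 0.721 |
| 4 | 3 | 0.115 | 0.626 | 0.106 | 0.455 |

**Table I.** The herding threshold (16) and the one-round threshold (23) for the cost (1). The independent-link values come from setting $\kappa\equiv1$ in the same formulas. "None" means a value above $1$.

### A. Response to a small disturbance

Write $Q[v]$ for the matrix with $z_e=e^{-v_e}$, so that $Q_s=Q[sw]$. At $w=w_0$ we have $z=1/q$, $\psi=1$ and $h=h_0=\ln q/w_0$. Also,
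$$Q_{h_0}=\frac{q}{q^2-1}(k-A),\qquad \partial_sQ_s1\big|_{s=h_0}=c_*1,\qquad c_*=\frac{w_0q}{k}.$$

Given a formal series $w_0+\sum_j\delta^jw_j$, we can therefore solve $Q[hw]\psi=0$ and $\langle\psi\rangle=1$ order by order. The mean of the equation determines the next coefficient of $h$. Its mean-zero part determines the next coefficient of $\psi$. Equations (4), (5) and (8) then give series for $g$, $\Theta=\Phi/\langle gw\rangle$ and $B$.

At first order, take $w=w_0(1+y)$. A constant $y$ does not change $B$. If $\langle y\rangle=0$, then $h$ is unchanged and
$$\psi-1=-\frac{k-2}{k}\ln q\,(k-A)^{-1}Sy.$$
The relative change of $g$ is $-\frac{k-2}{k}(\ln q)y+S^{\mathsf T}(\psi-1)$. Since $1+S^{\mathsf T}(k-A)^{-1}S=2k(2k-S^{\mathsf T}S)^{-1}$, we obtain
$$B=1-(\ln q)Ky\qquad\text{to first order}. \tag{18}$$

Each coefficient of order $j$ is a finite sum of multilinear expressions in $w_1,\dots,w_j$ whose indices add up to $j$. These expressions use only products, sums over neighbors, averages, and $(k-A)^{-1}$ on fields of mean zero. On such fields,
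$$(k-A)^{-1}=k^{-1}\sum_{n\ge0}(A/k)^n. \tag{19}$$
After centering, the $n$th term has exponentially small norm on $L^2$, and norm at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, (19) converges in operator norm on every $L^p$ with $2\le p<\infty$, uniformly in $N$.

A hat will denote truncation at order $m$. The next lemma compares the formal series with the true response. The essential point is that $\Gamma$ does not depend on $m$.

**Lemma 2.** *There is a constant $\Gamma$ such that the following holds for every $m\ge0$. Suppose that $\|\delta^jw_j\|_p\le C_{j,p}\varepsilon^j$ for $j\le m$ and the finitely many $p$ required at order $m$. If $w\in\mathcal W$, and $\varepsilon$ and $\|w-\hat w\|_2$ are sufficiently small, then*
$$\|\psi-\hat\psi\|_2+\|B(w)-\hat B\|_*\le\Gamma\|w-\hat w\|_2+C_m\varepsilon^{m+1}.$$
*The smallness condition and $C_m$ may depend on $m$ and the $C_{j,p}$.*

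*Proof.* By Hölder's inequality, the terms of order $j$ in all the series have $L^p$ norm $O(\varepsilon^j)$. Call a node or link *exceptional* if, there or at an adjacent site, one of the hatted fields differs from its base value by more than a small fixed constant.

By Markov's inequality, the exceptional fraction is smaller than any required power of $\varepsilon$. Any fixed polynomial in the terms of the series, restricted to exceptional sites, therefore has $L^2$ norm $O(\varepsilon^{m+1})$. At the other sites, Taylor's formula shows that the hatted fields satisfy their defining equations with an $L^2$ error $O(\varepsilon^{m+1})$.

Put $R=\|w-\hat w\|_2+C_m\varepsilon^{m+1}$, with $C_m$ large. The constants $C$ in the rest of the proof do not depend on $m$.

At non-exceptional nodes, $\hat\psi$ is bounded nearby and the entries of $Q$ are Lipschitz in the weights. At exceptional nodes, the entries of $Q[\hat hw]$ are bounded. Hence
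$$\|Q[\hat hw]\hat\psi\|_2\le CR.$$

By the uniform continuity of $\Phi$, $h$ is close to $h_0$. Therefore
$$Q[hw]\hat\psi-Q[\hat hw]\hat\psi=(h-\hat h)(c_*1+\zeta),$$
where $\|\zeta\|_2$ is as small as we wish. Take the inner product with $\psi$. Since $Q[hw]\psi=0$, $\langle\psi\rangle=1$ and $\|\psi\|_2\le C$, we get $|h-\hat h|\le CR$.

It follows that $\|Q[hw]\hat\psi\|_2\le CR$. By Lemma 1(iii), $\hat\psi$ is within $CR$ of a multiple of $\psi$. Both have mean one, so $\|\psi-\hat\psi\|_2\le CR$.

Finally, $g_{ij}$ is a quadratic form in $(\psi_i,\psi_j)$ whose coefficients are bounded and Lipschitz in $hw_{ij}$. Put
$$v_{ij}=|\psi_i-\hat\psi_i|+|\psi_j-\hat\psi_j|+|w_{ij}-\hat w_{ij}|+|h-\hat h|.$$
Then $|g-\hat g|\le C(v+v^2)$, up to a field of $L^2$ norm $O(\varepsilon^{m+1})$. This also holds on exceptional links, where $g_{ij}\le C(v_{ij}^2+\hat\psi_i^2+\hat\psi_j^2)$. Since $\|v^2\|_*\le\|v\|_2\le CR$, both $\|g-\hat g\|_*$ and $\|g-\hat g\|_1$ are at most $CR$. Using $\langle gw\rangle\ge c$, we obtain $|\Theta-\hat\Theta|\le CR$. The bound for $B=\Theta g$ follows. ∎

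Now solve the whole game as a formal series,
$$x^0=B(w_0(1+\delta\xi)),\qquad x^{t+1}=(1-f)x^t+fB(\ell(x^t)),$$
and write $x^t=1+\sum_j\delta^jx^t_j$. With $J=1-f-f\beta K$, Eq. (18) gives
$$x_1^t=-(\ln q)J^tK\xi,\qquad x_j^{t+1}=Jx_j^t+F_j(x_1^t,\dots,x_{j-1}^t). \tag{20}$$
Here $F_j$ is a sum of multilinear expressions of total order $j$, and does not depend on $t$.

**Lemma 3.** *For fixed $t$, $j$ and $2\le p<\infty$, the norm $\|x_j^t\|_p$ converges in probability to a constant $[x_j^t]_p$. Moreover,*
$$[x_j^t]_p\le(p-1)^{j/2}[x_j^t]_2,\qquad[x_1^t]_2=a_t.$$

*Proof.* Call a field *local of degree $j$* if it is bounded and, at every site whose neighborhood of some fixed radius is a tree, it equals one fixed polynomial of degree at most $j$ in the nearby signs. We require the polynomial to be invariant under the symmetries of that neighborhood.

By (G3), the empirical moments of a local field converge to its moments on the infinite tree; their variances are $O(1/N)$. These limiting moments satisfy the stated inequality, which is Bonami's hypercontractive inequality for polynomials in independent signs [20].

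Consider the fields that can be approximated arbitrarily well, in each $L^p$ and with high probability, by local fields of degree $j$. They inherit both properties. This class is closed under sums and sums over neighbors, and degrees add under products. It is closed under averaging, because averages converge to constants. It is closed under $(k-A)^{-1}$ by (19). So it contains $x_j^t$.

Finally, $\|x_1^t\|_2^2$ is a quadratic form in $\xi$ with variance $O(1/N)$. Its mean converges to (17). ∎

### B. Herd effect in re-routing

*Proof of Theorem 3.* By (G1), $\|J\|_{2\to2}\le\lambda_++o(1)$, where $\lambda_+=\max(\lambda,1)$. We choose a number $\lambda'$ with $\lambda'>\sqrt{\lambda_+}$, and a positive sequence $\alpha_t$, such that
$$a_t\le C\alpha_t,\qquad\alpha_s\le C\lambda'^{\,s-t}\alpha_t\quad(s\le t). \tag{21}$$

- If $f>f_c$, take $\alpha_t=a_t$ and any $\lambda'\in(\sqrt\lambda,\lambda)$. By (17), $a_t$ is log-convex. Since $\kappa_+$ belongs to the support of $\mu$, the ratios $a_{t+1}/a_t$ increase to $\lambda$. This gives (21).
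- If $f\le f_c$, fix any $L>0$. Take $\lambda'=e^{1/(2L)}$ and $\alpha_t=\lambda'^{\,t}$.

We claim that $[x_j^t]_p\le C_{j,p}\alpha_t^j$ for all $t$. For $j=1$ this follows from Lemma 3. For $j\ge2$, induction on $j$, Hölder's inequality and (20) give
$$[x_j^t]_2\le C_j\lambda_+^t+C_j\sum_{s<t}\lambda_+^{t-1-s}\alpha_s^j\le C_j'\alpha_t^j,$$
because $\lambda'^{\,j}>\lambda_+$. Lemma 3 extends the bound to every $p$, which proves the claim.

Put $\varepsilon_t=\delta\alpha_t$ and $\Delta_t=\|x^t-\hat x^t\|_*$, where $x^t$ is again the actual load in the game. Extend $\ell$ by a constant to negative arguments. Since $\ell$ is bounded and Lipschitz, $\|\ell(x^t)-\ell(\hat x^t)\|_2\le C\Delta_t$. The Taylor argument in Lemma 2 then gives
$$\|w^t-\hat w^t\|_2\le C\Delta_t+C_m\varepsilon_t^{m+1}.$$

While $\Delta_t$ and $\varepsilon_t$ are small, $w^t$ is close to $w_0$ in mean, and hence admissible. Theorem 2 and Lemma 2 yield
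$$\Delta_{t+1}\le\Gamma'\Delta_t+C_m\varepsilon_t^{m+1}+o(1),$$
with $\Gamma'$ independent of $m$. Theorem 1(b) and Lemma 2 also give $\Delta_0\le C_m\varepsilon_0^{m+1}+o(1)$.

Choose $m\ge1$ so large that $\lambda'^{\,m+1}>\Gamma'$. Induction on $t$ and (21) show that
$$\Delta_t\le C\varepsilon_t^{m+1}+o(1)$$
as long as $\varepsilon_t\le c$, where $c>0$ does not depend on $\delta$. This bound also maintains the smallness needed at each step. For fixed $\delta$ only finitely many rounds are involved, so the errors $o(1)$ cause no difficulty.

The terms of $\hat x^t$ beyond first order have $L^2$ norm $O(\varepsilon_t^2)$. Also, $\|y\|_2-\|y\|_4^2\le\|y\|_*\le\|y\|_2$ for every $y$. We conclude that
$$|D_t-\delta a_t|\le C\varepsilon_t^2+o(1)\qquad\text{while }\varepsilon_t\le c. \tag{22}$$

For fixed $t$, this proves the limit in (a). The growth and decay of $a_t$ follow from (17).

Suppose that $f>f_c$. Then $\varepsilon_t=\delta a_t$ and $\varepsilon_{t+1}\le\lambda\varepsilon_t$. For small $\theta$, Eq. (22) places $T_\theta$ between the first round with $\varepsilon_t\ge\theta/2$ and the first with $\varepsilon_t\ge2\theta$. Both are asymptotic to $\ln(1/\delta)/\ln\lambda$.

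Suppose that $f\le f_c$. Then $\varepsilon_t\le\sqrt\delta$ for $t\le L\ln(1/\delta)$. By (22), $D_t\le C\sqrt\delta+o(1)$ throughout these rounds. Since $L$ is arbitrary, (b) follows. ∎

### C. A small fraction of greedy drivers

*Proof of Theorem 4.* We use Beckmann's potential [21],
$$\mathcal E(x)=\Big\langle\int_1^{x}\ell(u)\,du\Big\rangle.$$
Every route configuration has $\langle x\rangle\ge1-o(1)$, by Theorem 1 for constant weights. Since $\ell$ is nondecreasing and $\ell'(1)>0$,
$$\mathcal E(x)\ge c\|x-1\|_*^2-o(1).$$
So $w=\ell(x)$ is admissible whenever $\mathcal E(x)$ is small. If $b<2$, it is always admissible for $\vartheta=b$.

Write $B=B(w)$ and $x'=x+f(B-x)$. By convexity, and because $\langle wB\rangle=\Phi(w)\le\langle w\rangle$,
$$\mathcal E(x)\le\langle w(x-1)\rangle\le\langle w(x-B)\rangle.$$
Applying convexity again,
$$\mathcal E(x')\le(1-f)\mathcal E(x)+f\langle X\rangle,\qquad X=(\ell(x')-\ell(x))(B-x).$$

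Lemma 2 with $m=0$ gives
$$\|\psi-1\|_2+\|B-1\|_*\le C\|w-w_0\|_2\le C\|x-1\|_*.$$
This extends to all admissible $w$, because its left side is bounded. Let $f\le1/2$, fix a large $U$, and split the links into three classes.

- Where $x,B\le U$, we have $X\le Cf(B-x)^2$. These links contribute at most $CfU\|x-1\|_*^2$.
- Where $x>U$ and $x\ge B$, we have $x'\ge U/2$. These links contribute at most $2(\ell(\infty)-\ell(U/2))\|x-1\|_*^2$.
- Where $B>U$ and $B>x$, we have $X\le bB$. By Lemma 1(ii), these links contribute at most
$$CV(c\sqrt U)\le CU^{-c}V(u_0)\le CU^{-c}\|\psi-1\|_2^2\le CU^{-c}\|x-1\|_*^2.$$

Choose $U$ large and then $f_0$ small. For $f\le f_0$ we get $\langle X\rangle\le\mathcal E(x)/2+o(1)$. The potential is Lipschitz in $\|\cdot\|_1$, so Theorem 2 gives
$$\mathcal E(x^{t+1})\le(1-f/2)\mathcal E(x^t)+o(1).$$
Iterating preserves admissibility and proves the theorem. ∎

### D. The social cost after path switching

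**Corollary.** *Let $\ell$ be the truncated power law (1), and let the recommendation be as in Theorem 3.*

*(a) The optimal social cost is $w_0+o(1)$, and the recommendation costs $w_0+O(\delta^2)+o(1)$. If $f>f_c$, there is $c>0$ such that, for every small $\delta>0$, with high probability the cost exceeds $1+c$ times the optimum in some round $t=O(\ln(1/\delta))$.*

*(b) The first round changes the social cost by*
$$\frac{\gamma w_0\ln q}{2}\,\delta^2f\int\kappa(1+\beta\kappa)^2(f\beta\kappa-1)\,d\mu+O(\delta^3)+o(1).$$
*To leading order it is therefore beneficial exactly when*
$$f<f_s^*=\frac{\int\kappa(1+\beta\kappa)^2\,d\mu}{\beta\int\kappa^2(1+\beta\kappa)^2\,d\mu}. \tag{23}$$

*Proof.* The function $x\ell(x)$ is Lipschitz and is at least $\min(bx,w_0x^\gamma)$. Since $b>\gamma w_0$, it exceeds its tangent at $1$ by at least $c\min((x-1)^2,|x-1|)$. Together with $\langle x\rangle\ge1-o(1)$, this gives
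$$\mathcal H\ge w_0+c\|x-1\|_*^2-o(1)$$
for every route configuration. Shortest routes attain $w_0+o(1)$. Theorem 3(b) now gives the last assertion of (a).

For the expansions, take $m\ge2$ in the proof of Theorem 3. For fixed $t$, we have $\|x^t-\hat x^t\|_1=O(\delta^3)+o(1)$, so the formal series computes the cost to second order. For $w=w_0(1+y)$, homogeneity gives $\langle B\rangle=\Phi(1+y)-\langle yB\rangle$. By (18) and $d\Phi=\langle B\,dw\rangle$, this equals $1+\frac{\ln q}{2}\langle yKy\rangle$ to second order.

Insert this and (20) into
$$\mathcal H/w_0-1=\gamma\langle x-1\rangle+\tfrac12\gamma(\gamma-1)\langle(x-1)^2\rangle+\cdots.$$
In units of $\frac12\gamma\delta^2\ln q$, rounds $0$ and $1$ give, respectively,
$$\int(\kappa+\beta\kappa^2)\,d\mu,\qquad\int\big[(1-f)\kappa+f\beta^2\kappa^3+\beta\kappa^2(1-f-f\beta\kappa)^2\big]\,d\mu.$$
The first expression completes (a), and their difference gives (b). ∎

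The quantity $f_s^*$ is the counterpart of the critical density computed numerically in [3]. The first four moments of $\mu$, used in Table I, are $1,3,17,123$ for $k=3$ and $1,2,7,32$ for $k=4$.

Raising the degree does not remove the herd effect. Since
$$\kappa_+\ln q=2\ln q\,\coth(\tfrac14\ln q)>8,$$
the cost (1) has $f_c<2/(8\gamma-7)$ for every $k$. For a quadratic cost, this bound is $2/9$.

## V. CONCLUSION

On random regular networks with random origins and destinations, and with admissible travel times, the repeated re-routing game obeys the closed equation (6). Each driver makes a discontinuous best response, but their combined response is smooth and is encoded in one eigenvector. Because the formula holds for all admissible weights at once, it allows for the correlations built up in earlier rounds without enumerating the drivers. For identical links it yields a sharp herding threshold, set by the elasticity of the travel time and the spectral edge $2\sqrt{k-1}$.

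The results do not cover the common destination of [2,3], or the power-law cost without truncation. For $f_0<f\le f_c$ we have excluded a herd only on the time scale $\ln(1/\delta)$. Above $f_c$ we have proved that a herd forms, but have not determined the state reached afterwards. It also remains open to solve the game beyond the factor two, where traffic can condense.

## References

[1] M. Ben-Akiva, A. de Palma, and I. Kaysi, Transp. Res. A **25**, 251 (1991).

[2] H. F. Po, C. H. Yeung, and D. Saad, Phys. Rev. E **103**, 022306 (2021).

[3] H. F. Po and C. H. Yeung, *Re-routing game: The inadequacy of mean-field approach in modeling the herd behavior in path switching*, arXiv:2407.16852 (2024).

[4] J. L. Horowitz, Transp. Res. B **18**, 13 (1984); G. E. Cantarella and E. Cascetta, Transp. Sci. **29**, 305 (1995).

[5] S. Fischer and B. Vöcking, Theor. Comput. Sci. **410**, 3357 (2009).

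[6] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, Ann. Probab. **45**, 2568 (2017).

[7] D. J. Aldous and S. Bhamidi, *Edge flows in the complete random-lengths network*, arXiv:0708.0555.

[8] C. H. Yeung, D. Saad, and K. Y. M. Wong, Proc. Natl. Acad. Sci. USA **110**, 13717 (2013).

[9] W. Parry, Trans. Amer. Math. Soc. **112**, 55 (1964); S. Lim, Trans. Amer. Math. Soc. **360**, 5089 (2008).

[10] Y. Watanabe and K. Fukumizu, in *Advances in Neural Information Processing Systems* 22 (2009).

[11] E. Bates, *Empirical measures, geodesic lengths, and a variational formula in first-passage percolation*, Mem. Amer. Math. Soc. (2024).

[12] E. Grenier, Comm. Pure Appl. Math. **53**, 1067 (2000).

[13] G. Conchon-Kerjan, *Cutoff for random lifts of weighted graphs*, arXiv:1908.02898; C. Bordenave and H. Lacoin, *Cutoff at the entropic time for random walks on covered expander graphs*, J. Inst. Math. Jussieu (2022).

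[14] D. J. Altschuler, *Long-range expanders: construction and cutoff*, arXiv:2609.14945 (2026).

[15] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[16] S. Hoory, N. Linial, and A. Wigderson, Bull. Amer. Math. Soc. **43**, 439 (2006), Sec. 4.6.

[17] B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).

[18] N. Alon and V. D. Milman, J. Combin. Theory Ser. B **38**, 73 (1985).

[19] G. F. Lawler and A. D. Sokal, Trans. Amer. Math. Soc. **309**, 557 (1988).

[20] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.

[21] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation* (Yale University Press, 1956).
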